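# Minimax marginal analysis of longitudinal data with intermittent missingness at random

Claude

*Autonomous unpublished manuscript*

**Summary.** Longitudinal outcomes are often missed intermittently and assumed to be missing at random (MAR). General theory for this setting relies on complete records, which become exponentially rare as the number of visits $T$ grows. We assume only that each visit is missed with probability at most $\varepsilon$, given all outcomes and all other missingness indicators. We show that weighted generalized estimating equations (WGEE) then have bounded, observable weights under every MAR mechanism. Our main theorem gives the minimax risk of linear marginal regression for every design, sample size and number of visits. For $\varepsilon\le1/2$ and well-conditioned correlation matrices, the bounds match up to a constant. The risk contains an $\ell_1$ term that is absent under missingness completely at random (MCAR). For the common mean of uncorrelated visits it has order $(1/T+\varepsilon^2)/n$, so an arbitrarily long record may be worth only about $\varepsilon^{-2}$ visits. The true correlation is a rate-optimal working correlation when $\varepsilon^2T$ is bounded, and can otherwise lose a factor of order $\varepsilon^2T$. We also give a guarantee for joint model selection, and show that beyond marginal analysis MAR can be exponentially less informative than MCAR.

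**Key words:** Longitudinal data; Minimax risk; Missing at random; Model selection; Nonmonotone missingness; Weighted generalized estimating equation; Working correlation.

## 1. Introduction

Marginal regression for repeated measurements is usually fitted by generalized estimating equations (Liang and Zeger, 1986). With complete data, the working correlation does not affect consistency, and the true correlation is the efficient choice. When subjects drop out under MAR, the WGEE of Robins, Rotnitzky and Zhao (1995) restores consistency by inverse probability weighting.

Chen et al. (2019) proposed empirical likelihood criteria that select the mean and correlation structures of a WGEE jointly. Chen et al. (2022) proved consistency for a general criterion of this type. The purpose of selecting a correlation structure is efficiency, and Chen et al. (2019) noted that the gain was not well understood when data are missing. They also proposed extending their method to intermittent missingness. This raises two questions. Which weights should be used when any visit may be missed? And how much are the repeated visits, and knowledge of their correlation, then worth?

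The existing answers have three limitations.

1. The general theory of nonmonotone MAR bounds the probability of a complete record away from zero (Robins, Rotnitzky and Zhao, 1994; Sun and Tchetgen Tchetgen, 2018), as does recent nonparametric likelihood theory (Zou et al., 2026). If visits are missed independently with probability $\varepsilon$, that probability is $(1-\varepsilon)^T$.
2. Other results use special structure, such as missingness generated in time order (Chen, Yi and Cook, 2010), or MCAR given fully observed variables (Berrett, 2024). MAR is strictly more general than sequentially generated missingness (Robins and Gill, 1997).
3. Some positivity condition is necessary, since MAR alone does not identify a mean (Ma et al., 2024).

In this paper, we answer both questions under a positivity condition on single visits. The weights are elementary. The main difficulty is to prove that their variance bound cannot be improved by any estimator, even one that knows the mechanism and the covariance matrix. To our knowledge, this is the first minimax characterization of marginal regression under general MAR that is uniform in $T$.

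Section 2 presents the weights and the main results. Section 3 gives two worked examples, and Section 4 is a discussion. All proofs are in the Supporting information.

## 2. Methodology

### 2.1 Notation

Subjects $i=1,\dots,n$ are independent. Subject $i$ has outcomes $Y_i\in\mathbb R^T$ and a fixed $T\times p$ covariate matrix $X_i$. We omit $i$ when discussing one subject. Let $R\subseteq[T]=\{1,\dots,T\}$ be the set of observed visits, with indicators $R_j$, so the data are $(R,Y_R)$. The mechanism $\pi_r(y)=\Pr(R=r\mid Y=y)$ may vary between subjects.

Fix $0<\varepsilon<1$ and put $\delta=1-\varepsilon$ and $\kappa=\varepsilon/\delta$. We assume the following for every $y$ and $r$.

**(A1) MAR.** $\pi_r(y)$ depends on $y$ only through $y_r$.

**(A2) Conditional positivity.** $\pi_{r\setminus\{j\}}(y)\le\kappa\,\pi_r(y)$ for all $j\in r$.

Condition (A2) says that $\Pr(R_j=0\mid R_{-j},Y)\le\varepsilon$. In percolation theory it is a form of insertion tolerance (Lyons and Schramm, 1999). It allows complete records to be as rare as $\delta^T$.

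We write $H^2=\int(\sqrt f-\sqrt g)^2$ for squared Hellinger distance. It is subadditive over independent components and cannot increase under a common randomization. Total variation distance is at most $H$.

### 2.2 WGEE

Chen et al. (2019) weight visit $j$ by the inverse of $\omega_j=\Pr(R_j=1\mid Y)$. Under intermittent MAR, $\omega_j$ can depend on missing outcomes, and bounding it away from zero does not identify the mean (Section 3.1). We condition on the other indicators as well. For $S\subseteq[T]$, define

$$
W_S=\frac{1\{S\subseteq R\}}{\Pr(S\subseteq R\mid R\setminus S,\,Y)}
=1\{S\subseteq R\}\sum_{s\subseteq S}\frac{\pi_{R\setminus s}(Y)}{\pi_R(Y)},\tag{1}
$$

with $W_S=0$ if $\pi_R(Y)=0$. Write $W_j=W_{\{j\}}$ and $W=\operatorname{diag}(W_1,\dots,W_T)$.

**Theorem 1.** *Under (A1) and (A2):*

1. *$W_S$ is a function of $(R,Y_R)$, $0\le W_S\le\delta^{-|S|}$, and $E(W_S\mid Y)=1$.*
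2. *$\operatorname{Var}(W_j\mid Y)\le\kappa$, and $|\operatorname{Cov}(W_j,W_k\mid Y)|\le\kappa\varepsilon$ for $j\ne k$.*
3. *If $Z_j=z_j(Y_j)$ and $s_j^2=EZ_j^2<\infty$, then for every $a\in\mathbb R^T$,*

$$
\operatorname{Var}(a'WZ)\le\operatorname{Var}(a'Z)+\kappa\sum_ja_j^2s_j^2+\kappa\varepsilon\Big(\sum_j|a_j|s_j\Big)^2 .
$$

Thus $W_j$ gives unbiased mean equations for any link and any fixed working covariance. Likewise, $W_{\{j,k\}}$ gives unbiased correlation equations. These are the weights needed to define the criteria of Chen et al. (2019) under intermittent MAR.

The unbiasedness identity is a discrete version of one for Gibbs point processes (Nguyen and Zessin, 1979; Stoyan and Grabarnik, 1991). Odds between nested patterns also underlie the pattern graphs of Y.-C. Chen (2022). The useful fact here is that (1) involves only subpatterns of $R$, so MAR makes it observable.

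### 2.3 Efficiency and model selection

Consider the linear marginal model with standardized outcomes,

$$
EY_i=X_i\beta,\qquad \operatorname{Var}(Y_i)=C,\qquad \max_i\|X_i\beta\|_\infty\le1.\tag{2}
$$

Here $C$ is a correlation matrix with smallest eigenvalue $\lambda>0$, and the stacked design has full column rank. The outcome laws are otherwise unrestricted. Unequal variances are handled by rescaling each visit. The means are bounded because the minimax risk would be infinite on an unbounded parameter space, since all data can be missing.

For a contrast $c\neq0$, define

$$
\mathcal R=\sup_{\text{mechanisms}}\ \inf_{\hat\psi}\ \sup_{\text{laws satisfying (2)}}E(\hat\psi-c'\beta)^2 ,
$$

where the mechanisms satisfy (A1) and (A2). The estimator may use both the mechanisms and $C$.

#### 2.3.1 Overview of existing benchmarks

With complete data, generalized least squares (GLS) minimizes $\sum_i a_i'Ca_i$ subject to $\sum_iX_i'a_i=c$.

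Suppose instead that $\Pr(R_j=1\mid R_1,\dots,R_{j-1},Y)$ is at least $\delta$ and depends only on the observed past. This includes every MCAR mechanism satisfying (A2). The usual weights, $R_j$ divided by this probability, have variance at most $\kappa$. After centering they are martingale differences given $Y$, and so are uncorrelated. The risk is therefore at most

$$
2\min\sum_i\big(a_i'Ca_i+\kappa\|a_i\|_2^2\big),
$$

under the same constraint. This is at most $2(1+\kappa/\lambda)$ times the complete-data GLS variance, whatever the value of $T$.

#### 2.3.2 Minimax risk under general MAR

Put

$$
N(a)^2=a'Ca+\kappa\|a\|_2^2+\kappa\varepsilon\|a\|_1^2,\qquad
\mathcal V=\min\Big\{\sum_iN(a_i)^2:\ \sum_iX_i'a_i=c\Big\}.\tag{3}
$$

**Theorem 2.** *There is a universal constant $c_0>0$ such that, for all $n$, $T$, $X_1,\dots,X_n$, $C$, $c$ and $0<\varepsilon\le1/2$,*

$$
c_0\,\lambda\,\mathcal V\ \le\ \mathcal R\ \le\ 2\,\mathcal V .
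$$

*The upper bound is achieved by $\hat\psi=\sum_ia_i'W_iY_i$, where the $a_i$ minimize (3).*

For example, take $C=I$ and a mean common to all visits. Then $\mathcal V=(1/T+\varepsilon^2)/(n\delta)$, whereas the MCAR benchmark has order $1/(nT)$. Visits beyond about $\varepsilon^{-2}$ no longer improve the minimax rate.

The theorem also identifies the appropriate working covariance. We have $\|a\|_1^2=\inf_\xi\sum_ja_j^2/\xi_j$ over positive probability vectors $\xi$. Hence

$$
\mathcal V=\inf_{\xi_1,\dots,\xi_n}c'\Big(\sum_iX_i'V_i^{-1}X_i\Big)^{-1}c,\qquad
V_i=C+\kappa\operatorname{diag}\big(1+\varepsilon/\xi_{ij}\big)_{j\le T}.\tag{4}
$$

So one should add a diagonal term to the true covariance, and solve $\sum_iX_i'V_i^{-1}(W_iY_i-X_i\beta)=0$.

**Corollary 1.** *In the setting of Theorem 2, let $\mathcal E=\min\{\sum_i\|a_i\|_1^2:\sum_iX_i'a_i=c\}$.*

1. *We have $c_0\lambda\varepsilon^2\mathcal E\le\mathcal R\le5\mathcal E$. The upper bound is achieved without using $C$.*
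2. *For all $a,\mu\in\mathbb R^T$,*
$$
c_0\lambda N(a)^2\le\sup\operatorname{Var}\{a'W(Y-\mu)\}\le N(a)^2 ,
$$
*where the supremum is over laws with mean $\mu$ and covariance $C$, and mechanisms satisfying (A1) and (A2).*

For a common design, $\mathcal E$ is the optimal variance in Elfving's (1952) problem, in which each subject is measured at a single visit. For fixed $\varepsilon$ and $\lambda$, a whole longitudinal record is therefore worth, in the worst case, a constant multiple of one optimally placed visit.

Part 2 determines when the true correlation is a good working correlation. The WGEE with working correlation $C$ has influence function $\sum_ia_i'W_i(Y_i-X_i\beta)$, with the GLS coefficients $a_i$. Suppose $\lambda$ is bounded below.

- If $\varepsilon^2T$ is bounded, then $N(a)^2$ is comparable to $a'Ca$, and these coefficients are rate optimal for every design.
- Otherwise they need not be. Take $C=I$ and $X_i=(1,T^{-1/2},\dots,T^{-1/2})'$. The GLS coefficient for one subject has $\|a\|_1\ge\sqrt T/2$, so its worst-case variance is at least $c_0\varepsilon^2T/4$. Using the first visit alone gives variance at most 2.

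A criterion can thus select the true correlation and lose an unbounded factor in efficiency. For complete data, Young and Shah (2024) showed that the best-fitting *misspecified* covariance model can be inefficient. The loss here occurs with the true covariance.

#### 2.3.3 Estimated weights and joint selection

Let $\Pi$ be a finite set of candidate lists $(\pi_1,\dots,\pi_n)$ of mechanisms satisfying (A1) and (A2), and suppose that it contains the true list. Choose $\hat\pi\in\Pi$ to maximize $\prod_i\pi_{i,R_i}(Y_i)$, and let $\hat W$ denote its weights.

Let $\mathcal G$ be a finite set of moments. Each consists of a set $S$ of at most two visits and functions $g_i$ of $Y_{i,S}$ with $|g_i|\le1$. Model (2) is not required here.

**Theorem 3.** *With probability at least $1-\alpha$,*

$$
\max_{g\in\mathcal G}\Big|\frac1n\sum_i\big(\hat W_{i,S}\,g_i-Eg_i\big)\Big|\le r_n:=\frac5{\delta^2}\sqrt{\frac{\log(4|\Pi||\mathcal G|/\alpha)}n}.
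$$

For bounded outcomes, $\mathcal G$ can contain all rescaled first and second moments. Each candidate pair of mean and correlation structures specifies a set of possible moment vectors. Among the candidates within sup-norm distance $r_n$ of the weighted moments, select one with the fewest parameters.

Suppose every other candidate with no more parameters than the true one is farther than $2r_n$ from the true moment vector. By the triangle inequality, the true candidate is then selected with probability at least $1-\alpha$. The number of visits enters $r_n$ only through $\log(|\Pi||\mathcal G|)$, so no complete record need occur in the sample.

#### 2.3.4 Beyond marginal analysis

For means, the loss relative to MCAR is at most a factor of order $T$. For general features of the joint law, it can be exponential.

**Theorem 4.** *Fix $0<\varepsilon\le1/2$ and $0<\delta_0<1$. There is $c_1>0$ such that, for all large $T$, there exist laws $P_0,P_1$ on $\{-1,1\}^T$ and a mechanism $\pi$ satisfying (A1) and (A2) with the following properties.*

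1. *If visits are observed independently with probability $\delta_0$, one subject suffices to test $P_0$ against $P_1$ with total error at most $e^{-c_1T}$.*
2. *Under $\pi$, the two observed-data laws of a subject are within $e^{-c_1T}$ in total variation.*

Thus a known MAR mechanism that observes each visit with conditional probability at least 99% can require exponentially many subjects. For the same problem, one subject with 1% of the visits observed under MCAR is enough.

## 3. Worked examples

In both examples, $T\geq3$ is odd and $Y_j\in\{-1,1\}$. Let $Q^+$ and $Q^-$ be uniform on the vectors with sums $1$ and $-1$, respectively. Their common visit means are $1/T$ and $-1/T$.

### 3.1 Case 1: marginal positivity is not sufficient

If $|\sum_jY_j|=1$, hide one uniformly chosen visit having the majority sign. Otherwise hide nothing. This mechanism is MAR: visit $j$ is hidden with probability $2/(T+1)$ exactly when the other visits sum to zero. Moreover, $\omega_j\ge1-2/(T+1)$.

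However, $Q^+$ and $Q^-$ give the same observed-data law, so the mean is not identified. For an observed visit $j$, the value of $\omega_j$ also depends on the hidden outcome.

### 3.2 Case 2: a long record with bounded information

Take $\varepsilon=1/2$ and an integer $1\le q\le(T-1)/2$. When $|\sum_jY_j|=1$, let $R$ be uniform among the patterns showing at least $q$ outcomes of each sign. Web Appendix B extends this rule to all of $\{-1,1\}^T$ so that (A1) and (A2) hold.

Consider the laws $\frac{1+t}2Q^++\frac{1-t}2Q^-$, with common mean $\mu=t/T$. Let $q+I$ and $q+I'$ be the observed numbers of positive and negative outcomes, and put $m_+=(T+1)/2-q$. Step 4 of Web Appendix B gives the Fisher information for $\mu$ at zero:

$$
T^2E\Big(\frac{I-I'}{2m_+-I-I'}\Big)^2.
$$

Let $q=\lfloor2T/5\rfloor$ and $T\to\infty$. Then $m_+/T\to1/10$, and one fifth of the visits are missed. The variables $I,I'$ have uniformly geometric tails and converge to independent geometric variables with ratio $1/4$ and variance $4/9$. The fraction in the display is at most $(I+I')/m_+$ in absolute value. By dominated convergence, the information tends to

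$$
200/9\approx22.2 .
$$

If one fifth of the visits are instead missed independently, the Horvitz–Thompson estimator has variance $1/T^2+1/(4T)$ at $\mu=0$. The information is then at least $4T^2/(T+4)$, which is unbounded.

## 4. Discussion

Under conditional positivity, means and correlations can be estimated under any known MAR mechanism without relying on complete records. Their estimability does not imply that repeated visits supply their usual precision. In the worst case, that precision is governed by an $\ell_1$ norm. A sequential model for missingness removes this term, so it is a substantive assumption about efficiency as well as a modeling convenience.

Several limitations remain. The lower bound is for the identity link and $\varepsilon\le1/2$, and the two bounds differ by a factor of order $1/\lambda$. The proof gives a very small $c_0$, although Section 3.2 shows the effect with a moderate constant. Theorem 3 needs a correct model for the mechanism, and some such restriction is unavoidable in general (Robins and Ritov, 1997). Finally, (A2) excludes permanent dropout. The exact constant, and a sharp bound for combined dropout and intermittent missingness, remain open.

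## Supporting information

### Web Appendix A. Proof of Theorem 1

By (A1), every probability in the last expression of (1) is a function of $(R,Y_R)$. By (A2), $\pi_{r\setminus s}\le\kappa^{|s|}\pi_r$, so $W_S\le(1+\kappa)^{|S|}=\delta^{-|S|}$. In particular, the conditional probability in (1) is positive. Hence $E(W_S\mid R\setminus S,Y)=1$, which proves part 1.

Given $(R_{-j},Y)$, the weight $W_j$ has mean one. Its variance equals the conditional odds of missing visit $j$, which is at most $\kappa$.

Next, condition on $Y$ and on all indicators other than $R_j,R_k$. Let $p_{uv}$ be the conditional probability that $(R_j,R_k)=(u,v)$. Both weights have conditional mean one, and

$$
E(W_jW_k\mid\cdot)-1=\frac{(p_{11}+p_{01})(p_{11}+p_{10})}{p_{11}}-1=\frac{p_{01}p_{10}}{p_{11}}-p_{00}.
$$

Put $x=p_{01}/p_{11}\le\kappa$ and $z=p_{10}/p_{11}\le\kappa$. Then

$$
\frac{p_{01}p_{10}}{p_{11}}\le\frac{xz}{1+x+z}\le\frac{\kappa^2}{1+2\kappa}\le\kappa\varepsilon .
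$$

Also $p_{00}\le\varepsilon^2\le\kappa\varepsilon$. Averaging proves part 2.

Finally, part 2 and the decomposition of variance given $Y$ yield

$$
\operatorname{Var}(a'WZ)\le\operatorname{Var}(a'Z)+\kappa\sum_ja_j^2s_j^2+\kappa\varepsilon E\Big(\sum_j|a_jZ_j|\Big)^2 .
$$

Minkowski's inequality gives part 3. ∎

### Web Appendix B. A least favorable mechanism

**Lemma 1.** *Let $\varepsilon\le1/2$, $\varepsilon T\ge2^{15}$ and $0\le\theta\le2^{-16}$. There exist a finite set $\mathcal A$, a map $f:\mathcal A\to[-1,1]$, a mechanism satisfying (A1) and (A2) on all of $\mathcal A^T$, and two laws $Q_\pm$ for $A\in\mathcal A^T$ such that:*

1. *$E_\pm f(A_j)=\pm\theta\varepsilon$ for all $j$.*
2. *The vector $(f(A_j))_j$ has the same covariance $K$ under both laws, and $K\preceq2I$.*
3. *The two laws of $(R,A_R)$ satisfy $H^2\le2^{22}\theta^2$.*

The mechanism conditions independent missingness on meeting a quota of each sign. This nearly hides which sign is in the majority. The obstacle is that the normalizing constant depends on unobserved outcomes, which would violate MAR. We overcome it with labels that carry no information but allow a single constant to be used everywhere. Their pigeonhole design is adapted from the hypergraph covers of Hodkinson and Otto (2003).

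**Step 1: the quota.** Choose an integer $q$ such that

$$
M=T/2-q\in[2^{-12}\varepsilon T,\ 2^{-11}\varepsilon T].
$$

Then $M\ge8$. Let $d$ have the parity of $T$, with $1\le d\le M/3$. Put $k_\pm=(T\pm d)/2$, $m_\pm=k_\pm-q=M\pm d/2$ and $\rho=2^{-9}$. Since $m_+\le7M/6$ and $q\ge7T/15$,

$$
m_+/q\le\rho,\qquad m_+/(q\kappa)\le\rho,\qquad m_+/m_-\le7/5.\tag{B1}
$$

Let $\nu(r)=\delta^{|r|}\varepsilon^{T-|r|}$. A pattern $r$ *meets the quota* for $b\in\{-1,1\}^T$ if $b_r$ has at least $q$ entries of each sign. If $b$ has $k$ positive entries, the $\nu$-probability of this event is

$$
Z(k)=F(k)F(T-k),\qquad F(k)=\Pr\{\operatorname{Bin}(k,\delta)\ge q\}.
$$

For $q\le k\le k_+$, let $I_k$ have the law of $\operatorname{Bin}(k,\delta)-q$ conditioned to be nonnegative. Its successive probabilities have ratio $(k-q-x)/\{(q+x+1)\kappa\}\le\rho$. Therefore

$$
\Pr(I_k\ge x)\le\rho^x,\qquad EI_k^2\le\frac{\rho(1+\rho)}{(1-\rho)^2}.\tag{B2}
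$$

We claim that

$$
Z(k)\le Z(k_+)\ \ (k\ge k_+),\qquad Z(k)\le2^{k_+-k}Z(k_+)\ \ (T/2\le k<k_+).\tag{B3}
$$

For $k\ge q$, write $\gamma(k)=F(k+1)/F(k)=1+\delta/\Lambda(k)$, where

$$
\Lambda(k)=\frac{F(k)}{\Pr\{\operatorname{Bin}(k,\delta)=q-1\}}=\sum_{x=q}^k\prod_{l=q}^x\frac{k-l+1}{l\kappa}.
$$

The function $\Lambda$ increases, so $\gamma$ decreases. Whenever $Z(k+1)>0$ and $k\ge T/2$,

$$
Z(k)/Z(k+1)=\gamma(T-k-1)/\gamma(k)\ge1 .
$$

This proves the first inequality in (B3), without using (B1).

For $T/2\le k<k_+$, the same ratio is at most

$$
\frac{\gamma(k_-)}{\gamma(k_+-1)}\le\frac{\Lambda(k_+-1)}{\Lambda(k_-)}\le\frac{m_+}{(1-\rho)(m_-+1)}\le2 .
$$

Here we bounded $\Lambda(k_-)$ below by its first term, and used (B2) to bound $\Lambda(k_+-1)$ by its first term divided by $1-\rho$. This proves the second inequality.

**Step 2: labels and the mechanism.** Let $\mathcal Z$ consist of all pairs $z=(D^+,D^-)$ of disjoint subsets of $[T]$, each of size $k_-+1$. A symbol in $\mathcal A$ is a sign $b_j$ together with a label vector

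$$
l_j=(l_{jz})_{z\in\mathcal Z}\in\{1,\dots,2k_-+1\}^{\mathcal Z}.
$$

We use three definitions.

- Visit $j$ *matches* $z$ if $j\in D^+$ and $b_j=1$, or if $j\in D^-$ and $b_j=-1$.
- Two distinct visits $j,j'$ *clash* if both match some $z$ for which $l_{jz}=l_{j'z}$.
- A pattern is *admissible* if it contains a clash-free subset that meets the quota.

By the pigeonhole principle, no clash-free set contains $k_-+1$ visits of each sign. Admissibility of $r$ depends only on $(b_r,l_r)$, and is inherited by supersets of $r$. Define

$$
\pi_r=\frac{\nu(r)\,1\{r\text{ admissible}\}}{Z(k_+)}\quad(r\ne[T]),\qquad \pi_{[T]}=1-\sum_{r\ne[T]}\pi_r.\tag{B4}
$$

Step 3 shows that, at every point of $\mathcal A^T$,

$$
\nu(\text{admissible patterns})\le Z(k_+).\tag{B5}
$$

Consequently, $\pi_{[T]}\ge\nu([T])1\{[T]\text{ admissible}\}/Z(k_+)$. Thus (B4) is a probability distribution and satisfies (A1). It satisfies (A2) because admissibility is inherited by supersets and $\nu(r\setminus\{j\})=\kappa\nu(r)$.

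When $d=1$, the set $\mathcal Z$ is empty, and (B5) follows from the first inequality in (B3) for any $1\le q\le k_-$. This gives the binary mechanism of Section 3.2.

**Step 3: proof of (B5).** Fix $(b,l)$. By symmetry, assume that $b$ has $k\ge T/2$ positive entries. If $k\ge k_+$, then (B3) suffices. Suppose that $k<k_+$.

Choose a maximal collection of disjoint clashing pairs, and let $u$ be their number. Removing their $2u$ members leaves a clash-free set. That set has at most $k_-$ visits of some sign, so $T-k-2u\le k_-$. Hence $2u\ge k_+-k\ge1$, and (B3) gives

$$
Z(k)\le4^uZ(k_+).\tag{B6}
$$

Draw $R$ from $\nu$ conditioned on meeting the quota. Its excess counts $I,I'$ of the two signs are independent and satisfy (B2). Given these counts, the missing visits are independent uniform subsets of the two sign classes. Each occupies a fraction at most $m_+/q\le\rho$ of its class. Thus any $x$ specified visits are all missing with probability at most $\rho^x$.

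Let $J$ count the chosen pairs having a missing member. An admissible $R$ contains a clash-free set of exactly $2q$ visits, which omits a member of every pair. Admissibility therefore implies $J+I+I'\ge u$.

With $x=\lceil u/2\rceil$, it follows that $J\ge x$ or $I+I'\ge x$. Since $2\rho=2^{-8}$,

$$
\Pr(J\ge x)\le\binom ux(2\rho)^x\le8^{-u},\qquad
\Pr(I+I'\ge x)\le(x+1)\rho^x\le16^{-u}.
$$

The conditional probability of admissibility is at most $4^{-u}$. Together with (B6), this proves (B5).

**Step 4: the information in the observed data.** Under $Q^\pm$, let the sign vector $B$ be uniform among vectors with $k_\pm$ positive entries.

Given $B$, generate the labels independently for each $z$. Assign the matching visits a uniformly random injection into $\{1,\dots,2k_-+1\}$, and give all other visits label 1. This is possible because $B$ has only $k_-$ entries of one sign, so at most $2k_-+1$ visits match $z$.

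There are no clashes, and $Z(k_-)=Z(k_+)$. Hence $R$, given $B$ and the labels, follows $\nu$ conditioned on the quota.

The restriction of a uniform injection is a uniform injection. The law of the observed labels given $(R,B_R)$ is therefore the same under $Q^+$ and $Q^-$. By permutation invariance, so is the law of $(R,B_R)$ given the excess counts $(I,I')$. Thus $(I,I')$ is sufficient.

Let $p_\pm$ be the law of $I_{k_\pm}$. The pair $(I,I')$ has law $p_+\otimes p_-$ under $Q^+$, and $p_-\otimes p_+$ under $Q^-$. The binomial formula gives

$$
p_-(x)=\frac{p_+(x)g(x)}{E_{p_+}g},\qquad g(x)=\binom{m_-}x\Big/\binom{m_+}x .
$$

For $d=1$ we have $g(x)=1-x/m_+$. The score for $t$ in Section 3.2 is then

$$
\frac{g(I')-g(I)}{g(I')+g(I)}=\frac{I-I'}{2m_+-I-I'},
$$

as used there.

In general, $g(x)$ is the probability that a random $x$-subset of $m_+$ points avoids $d$ given points. Hence $0\le1-g(x)\le xd/m_+$. Also $E_{p_+}g\ge p_+(0)\ge1-\rho$. By (B2),

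$$
H^2(p_-,p_+)\le\frac{\operatorname{Var}_{p_+}g}{(E_{p_+}g)^2}\le\frac{d^2}{M^2}\,\frac{\rho(1+\rho)}{(1-\rho)^4}\le2\rho\frac{d^2}{M^2}.
$$

The observed-data densities $f^\pm$ under $Q^\pm$ therefore satisfy

$$
H^2(f^+,f^-)\le2^{-7}d^2/M^2.\tag{B7}
$$

For $0\le t\le1$, define $Q_\pm=\frac{1\pm t}2Q^++\frac{1\mp t}2Q^-$. Their observed-data laws satisfy

$$
H^2\le t^2\int\frac{(f^+-f^-)^2}{f^++f^-}\le2t^2H^2(f^+,f^-)\le2^{-6}(td/M)^2.\tag{B8}
$$

**Step 5: choice of $d$ and $t$.** Let $d_0\in\{1,2\}$ have the parity of $T$.

- If $\theta\varepsilon T\le d_0$, take $d=d_0$, $t=\theta\varepsilon T/d_0$ and $f(A_j)=B_j$.
- Otherwise take $t=1$, let $d$ be the least integer of the required parity with $d\ge\theta\varepsilon T$, and take $f(A_j)=(\theta\varepsilon T/d)B_j$.

In both cases, $d\le M/3$ and $td\le3\theta\varepsilon T$. Since $E_\pm B_j=\pm td/T$, part 1 follows. Part 3 follows from (B8), because $9\cdot2^{18}\le2^{22}$.

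By sign symmetry, the covariance of $B$ is the same under both laws. It is exchangeable. Its eigenvalue along the constant vector is $d^2(1-t^2)/T\le4/T$, and its other eigenvalue is at most $T/(T-1)$. This proves part 2. ∎

### Web Appendix C. Proofs of Theorem 2 and Corollary 1

**Upper bound.** By Theorem 1, $\sum_ia_i'W_iY_i$ is unbiased for $c'\beta$. Since $EY_{ij}^2\le2$, its variance is at most $2\sum_iN(a_i)^2$.

**Lower bound, Step 1: duality.** Put $\eta=\lambda\varepsilon^2$ if $\varepsilon T\ge2^{15}$, and $\eta=0$ otherwise. Define

$$
N_0(a)^2=a'Ca+\eta\|a\|_1^2,
$$

and let $\mathcal V_0$ be the minimum in (3) with $N_0$ in place of $N$.

We have $\kappa\le1$, $\kappa\varepsilon\le2\varepsilon^2$, $\|a\|_2^2\le a'Ca/\lambda$ and $\|a\|_1^2\le T\|a\|_2^2$. In both cases these give $N^2\le2^{16}N_0^2/\lambda$. Hence

$$
\mathcal V_0\ge2^{-16}\lambda\mathcal V.\tag{C1}
$$

Let the $a_i$ attain $\mathcal V_0$. The optimality conditions for this convex program give $\bar\beta\in\mathbb R^p$ and $v_i\in[-1,1]^T$ such that

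$$
X_i\bar\beta=Ca_i+\eta\|a_i\|_1v_i,\qquad v_i'a_i=\|a_i\|_1 .
$$

In particular, $c'\bar\beta=\mathcal V_0$. Set $\tau=2^{-18}$ and

$$
\beta_\pm=\pm\frac{\tau\bar\beta}{\sqrt{\mathcal V_0}},\qquad u_i=\frac{\tau Ca_i}{\sqrt{\mathcal V_0}},\qquad h_i=\frac{\tau\sqrt\eta\,\|a_i\|_1}{\sqrt{\mathcal V_0}} .
$$

Then

$$
X_i\beta_\pm=\pm(u_i+\sqrt\eta\,h_iv_i),\qquad\sum_i\big(u_i'C^{-1}u_i+h_i^2\big)=\tau^2.\tag{C2}
$$

Since $C$ has unit diagonal, $\|u_i\|_\infty^2\le u_i'C^{-1}u_i$. Thus $\|X_i\beta_\pm\|_\infty\le2\tau\le1$.

**Step 2: outcome laws with covariance exactly $C$.** Fix a subject and omit $i$. Suppose first that $\eta>0$. Apply Lemma 1 with $\theta=\sqrt8\,h\le2^{-16}$, and put

$$
\Gamma=C-\frac\lambda8\operatorname{diag}(v)K\operatorname{diag}(v)-\frac\lambda4I\ \succeq\ \frac C2,\qquad x=\Gamma^{-1/2}u .
$$

Let $U_1,\dots,U_T$ be independent of each other and of $A$. Let $U_j$ take the two values $\pm(1+x_j^2)^{1/2}$, with mean $x_j$ under the first hypothesis and $-x_j$ under the second. Its variance is one under both. Its two laws satisfy $H^2=2-2(1+x_j^2)^{-1/2}\le x_j^2$.

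Therefore $G=\Gamma^{1/2}U$ has means $\pm u$, covariance $\Gamma$ and a common finite support. Its two laws satisfy $H^2\le\|x\|_2^2\le2u'C^{-1}u$.

Define

$$
Y_j=G_j+\sqrt{\lambda/8}\;v_jf(A_j)+\zeta_j .
$$

Given $(G,A)$, the $\zeta_j$ are independent, with

$$
\zeta_j=\begin{cases}\ \ \sqrt\lambda\,\phi/2&\text{with probability }1/(1+\phi^2),\\ -\sqrt\lambda/(2\phi)&\text{otherwise,}\end{cases}\qquad\phi=\phi_j(G_j,A_j)\in(1,2).
$$

For every choice of $\phi$, the conditional mean is zero and the conditional variance is $\lambda/4$. Hence $Y$ has mean $X\beta_\pm$ and covariance exactly $C$.

There are finitely many pairs $(G_j,A_j)$. Choose their values of $\phi_j$ successively so that different pairs give disjoint sets of values of $Y_j$. Each choice excludes only finitely many numbers. Then $A_j$ is a function of $Y_j$.

Extend this decoding function to $\mathbb R$ by a constant, and compose the mechanism of Lemma 1 with these functions. The resulting mechanism satisfies (A1) and (A2) on all of $\mathbb R^T$, and is the same under both hypotheses.

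The data $(R,Y_R)$ are obtained from the independent objects $G$ and $(R,A_R)$ by a randomization common to both hypotheses. Their two laws therefore satisfy

$$
H^2\le2u'C^{-1}u+2^{25}h^2.\tag{C3}
$$

If $\eta=0$, take $\Gamma=C$ and $Y=G$, and observe all visits. Then (C3) holds again.

**Step 3: the two-point bound.** By (C2) and (C3), the laws of the whole sample satisfy $H^2\le2^{25}\tau^2<1/4$. Their total variation distance $\mathrm{TV}$ is at most $1/2$.

The two targets differ by $\Delta=2\tau\sqrt{\mathcal V_0}$. The two squared errors of any estimate sum to at least $\Delta^2/2$. Integrating against the smaller of the two densities gives

$$
\max_\pm E_\pm(\hat\psi-c'\beta_\pm)^2\ge\frac{\Delta^2}4(1-\mathrm{TV})\ge\frac{\tau^2\mathcal V_0}2 .
$$

With (C1), this proves Theorem 2 with $c_0=2^{-53}$. ∎

**Proof of Corollary 1.** We have $\varepsilon^2\|a\|_1^2\le N(a)^2\le\frac52\|a\|_1^2$. Part 1 follows, using the coefficients that attain $\mathcal E$ for the upper bound.

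The upper bound in part 2 is Theorem 1 with $Z=Y-\mu$. For the lower bound, let $a\neq0$ and apply the preceding construction with $X_i=I_T$ and $c=a$. The minimizing coefficients are all $a/n$, so $\mathcal V=N(a)^2/n$. All subjects can be given the same laws and mechanism, and their means $\mu^{(n)}$ satisfy $\|\mu^{(n)}\|_\infty\le2\tau/\sqrt n$.

The estimator $n^{-1}\sum_ia'W_iY_i$ is unbiased. Under one of the two laws, Step 3 therefore gives

$$
\operatorname{Var}(a'WY)\ge c_0\lambda N(a)^2 .
$$

By Theorem 1, $a'W\mu^{(n)}$ has standard deviation at most $\|\mu^{(n)}\|_\infty N(a)$, which tends to zero. Translating the outcomes and the mechanism changes the mean to $\mu$ without changing $W$ or the residuals. Letting $n\to\infty$ proves part 2. ∎

### Web Appendix D. Proofs of Theorems 3 and 4

**Proof of Theorem 3.** Put $x=\log(4|\Pi||\mathcal G|/\alpha)$. For a candidate $\pi'$, let $H_i$ be the Hellinger distance between the laws of $(Y_i,R_i)$ under the true mechanism and under $\pi'$. The law of $Y_i$ is the true one in both.

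By Markov's inequality for the square root of the likelihood ratio, $\pi'$ has likelihood at least that of the truth with probability at most $\exp(-\sum_iH_i^2/2)$. A union bound shows that $\sum_iH_i^2\le2x$ at $\hat\pi$, except on an event of probability at most $\alpha/4$.

The variable $W'_{i,S}g_i$, computed from $\pi'$, is bounded in absolute value by $\delta^{-2}$. It has mean $Eg_i$ under $\pi'$. Its bias under the truth is therefore at most $2\delta^{-2}H_i$. At $\hat\pi$, the average bias is at most $2\delta^{-2}\sqrt{2x/n}$.

By Hoeffding's inequality, all the averages indexed by $\Pi\times\mathcal G$ lie within $\delta^{-2}\sqrt{2x/n}$ of their expectations, except with probability $\alpha/2$. The result follows since $3\sqrt2<5$. ∎

**Proof of Theorem 4.** We amplify (B7) by the random coding idea of Wyner's (1975) wiretap channel.

*One block.* Take a large odd block length $T_0$, and use the binary construction of Web Appendix B with $d=1$. A sign $\sigma$ is encoded by drawing the block from $Q^\sigma$.

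Let $f^\sigma$ be its observed-data density under (B4), and put $\bar f=(f^++f^-)/2$. By (B7),

$$
\chi^2(f^\sigma\,\|\,\bar f)=\int\frac{(f^+-f^-)^2}{2(f^++f^-)}\le\frac{2^{17}}{\varepsilon^2T_0^2}.
$$

Let $g^\sigma$ be the observed-data density under independent observation with probability $\delta_0$. The statistic $\sum_jR_jB_j/\delta_0$ has mean $\sigma$ and second moment at most $T_0/\delta_0$. By the Cauchy–Schwarz inequality,

$$
2\le H(g^+,g^-)\sqrt{4T_0/\delta_0}.
$$

Thus $\int\sqrt{g^+g^-}\le1-\delta_0/(2T_0)$.

Put $\varrho=\delta_0/(16T_0)$, and fix $T_0$ so large that $\chi^2(f^\sigma\|\bar f)\le\varrho$. For independent uniform signs $\sigma,\sigma'$, we then have $E\int\sqrt{g^\sigma g^{\sigma'}}\le1-4\varrho$.

*Many blocks.* Use $m=\lfloor T/T_0\rfloor$ blocks. Fix any remaining visits at 1, and let $\pi$ always observe them. Apply (B4) independently to the blocks. The resulting mechanism satisfies (A1) and (A2).

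Draw two independent codebooks, each containing $N_*=\lceil e^{2m\varrho}\rceil$ independent uniform words in $\{-1,1\}^m$. Under $P_0$ or $P_1$, choose a word uniformly from the corresponding codebook and encode its signs in independent blocks.

Let $F_0,F_1$ be the observed-data laws under $\pi$. A random word has average observed-data density $\bar f^{\otimes m}$, so the cross terms vanish and

$$
E\,\chi^2(F_l\,\|\,\bar f^{\otimes m})\le\frac{(1+\varrho)^m}{N_*}\le e^{-m\varrho},\qquad l=0,1.
$$

Let $G_0,G_1$ be the observed-data densities under independent observation. Subadditivity of the square root gives

$$
E\int\sqrt{G_0G_1}\le N_*(1-4\varrho)^m\le2e^{-2m\varrho}.
$$

For some pair of codebooks, the two $\chi^2$ divergences and this integral therefore sum to at most $4e^{-m\varrho}$.

The likelihood ratio test between $G_0$ and $G_1$ has total error at most the integral. The total variation distance between $F_0$ and $F_1$ is at most $2e^{-m\varrho/2}$. Since $T_0$ is fixed, both statements follow for large $T$. ∎
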